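\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Frailty-Based Illness-Death Estimators: A Short Proof of Consistency and Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cohorts such as the UK Biobank record age at diagnosis and age at death, and the two are usually dependent. Gorfine, Keret, Ben Arie, Zucker and Hsu (2019) proposed a marginalized frailty model for such data, and stated that their estimators are consistent and asymptotically Gaussian at rate $\sqrt n$. We derive all of these conclusions from one contraction inequality, which holds for any sample with a bounded Nelson--Aalen estimator and a well-conditioned score derivative. Limit theorems are applied only at the true parameter, so no uniform law of large numbers, Donsker class or limiting nonlinear integral equation is needed. The original statement requires a correction, because the diseased state is empty at age zero. We give a counterexample, identify an integrability condition that is necessary for the conclusions, and prove them under that condition on the whole follow-up period.
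\end{abstract}

\section{Introduction}

Large cohort studies follow each participant through diagnosis of a disease and on to death. The recorded covariates seldom explain all of the dependence between these two ages. Gorfine et al.\ (2019) captured the remainder by a frailty shared among the three transitions of an illness-death model. They estimated the finite-dimensional parameter by pseudo likelihood and the cumulative baseline hazards by a Breslow-type recursion. Their Theorem~1 asserts consistency, a uniform $n^{-1/2}$ rate and Gaussian limits. Our references to their paper are to the arXiv version of June 2019.

Two features make this theorem delicate: (i) each jump of the estimated hazard of death after disease depends nonlinearly on earlier jumps; (ii) the risk set of that transition starts out empty. The aim of this note is a short and complete proof that deals with both.

Gorfine et al.\ (2019) sketched a proof based on Zucker et al.\ (2008), who developed the theory for the clustered-data estimator of Gorfine et al.\ (2006). That is the closest earlier work. It obtains consistency from a compactness argument, uniform laws of large numbers and the theorem of Foutz (1977), and obtains normality from a separate expansion. Dabrowska (2006), following Bagdonavi\v{c}ius and Nikulin (1999), studied a similar recursion for transformation models through its limiting nonlinear Volterra equation. In these settings all subjects are at risk from time zero. Hirose (2016) treated implicitly defined nuisance functions when the derivative of the defining operator has norm below one, a restriction not imposed here.

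Our tools are classical. Yuan and Jennrich (1998) and Kuchibhotla (2018) located roots of estimating equations by inverse-function and contraction arguments. Combining bounded inverses with convergence in each fixed direction is standard in numerical analysis (Keller, 1975). The factorial bound for Volterra operators is the Peano-series bound of product integration (Gill and Johansen, 1990). Our integrability condition is the analogue of the one used for truncated data by Woodroofe (1985) and Keiding and Gill (1990).

This note makes two contributions. (i) It shows that a single inequality, (\ref{key}) below, yields existence, uniqueness, consistency, rate and limit law together. (ii) It shows that the original theorem is false as printed, and supplies the exact condition on the risk set under which its conclusions hold.

Section~2 gives the model, the estimators and the results, and Section~3 discusses their scope. All proofs are in the Supplementary Material that follows the references. The proof of the theorem occupies Sections S2 and S3.

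\section{Methods: right-censored data}

\subsection{Model}

The states are 1 (healthy), 2 (diseased) and 3 (dead), and $k\in\{12,13,23\}$ indexes the transitions. Let $Z$ be the covariate vector and $\omega>0$ the frailty, whose Laplace transform $\phi(s)=E(e^{-s\omega})$ depends on a parameter $\theta$. The unknowns are $\mu=(\gamma_{12},\gamma_{13},\gamma_{23},\theta)\in\mathbb R^p$ and the cumulative baseline hazards $H=(H_{12},H_{13},H_{23})$, with derivatives $h_k$. We write $\eta=(\mu,H)$ and mark true values by a superscript $o$.

For $x\ge0$ define $a(x)$ and $b(x)$ by
\[
\phi\{a(x)\}=e^{-x},\qquad -\phi^{(1)}\{b(x)\}=e^{-x}.
\]
The model presupposes that $b$ exists, as it does under the usual normalization $E(\omega)=1$. Put
\[
\mathcal H_1(t)=e^{\gamma_{12}^TZ}H_{12}(t)+e^{\gamma_{13}^TZ}H_{13}(t),\qquad
\mathcal H_2(t)=e^{\gamma_{23}^TZ}H_{23}(t).
\]
Given $(Z,\omega)$, transition $k$ has hazard $\omega\,\alpha_k^*(t)h_k(t)$, where
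\begin{equation}\label{model}
\alpha_k^*(t)=e^{\gamma_k^TZ}a'\{\mathcal H_1(t)\}\quad(k=12,13),\qquad
\alpha_{23}^*(t)=e^{\gamma_{23}^TZ}b'\{\mathcal H_2(t)\}.
\end{equation}
The likelihood, estimators and simulations of Gorfine et al.\ are all built on these conditional hazards. We take them as the definition of the model and do not use their derivation from marginal hazards. By the chain rule, the cumulative hazards of leaving states 1 and 2 are $\omega$ times
\begin{equation}\label{A}
A_1(t)=a\{\mathcal H_1(t)\},\qquad A_2(t)=b\{\mathcal H_2(t)\}-b(0).
\end{equation}

\subsection{Estimation Procedure}

Each of $n$ subjects provides $(V,\delta_1,\delta_2,W,\delta_3,Z)$; we add the subscript $i$ when needed. Observation in state 1 ends at age $V$, by diagnosis if $\delta_1=1$ and by death if $\delta_2=1$. After a diagnosis, observation ends at age $W$, by death if $\delta_3=1$. Without a diagnosis, $W=\delta_3=0$. Let $N_k(t)$ count the observed transitions of type $k$, and let
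\[
Y_{12}(t)=Y_{13}(t)=I(V\ge t),\qquad Y_{23}(t)=\delta_1I(V<t\le W),\qquad y_k(t)=E\{Y_k(t)\}.
\]
With $s(t)=A_1(V)+\delta_1\{A_2(t)-A_2(V)\}$, the log-likelihood of one subject is, up to terms free of $\mu$,
\begin{equation}\label{lik}
\ell(\eta)=\delta_1\log\alpha_{12}^*(V)+\delta_2\log\alpha_{13}^*(V)+\delta_3\log\alpha_{23}^*(W)
+\log\bigl|\phi^{(\delta_1+\delta_2+\delta_3)}\{s(W)\}\bigr|.
\end{equation}

By Bayes' formula, a subject with $d$ transitions and accumulated hazard $\omega s$ has expected frailty $m_d(s)=-\phi^{(d+1)}(s)/\phi^{(d)}(s)$. The intensity of $N_k$ given the observed history is obtained by replacing $\omega$ with this expectation (the innovation theorem; Andersen et al., 1993, Section II.4.2). It equals $Y_k(t)r_k(t;\eta^o)h_k^o(t)$, where
\begin{equation}\label{r}
r_k(t;\eta)=\alpha_k^*(t-)\,m_0\{A_1(t-)\}\quad(k=12,13),\qquad
r_{23}(t;\eta)=\alpha_{23}^*(t-)\,m_1\{s(t-)\}.
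\end{equation}
Differentiating the definition of $a$ gives $a'm_0(a)=1$. Hence $r_k=e^{\gamma_k^TZ}$ for $k=12,13$.

Let $S_k(t;\eta)=\sum_iY_{ik}(t)r_{ik}(t;\eta)$ and $N_{\cdot k}=\sum_iN_{ik}$. For given $\mu$, the Breslow-type estimator $\wh H(\cdot,\mu)$ solves
\begin{equation}\label{breslow}
H_k(t)=\int_0^t\frac{dN_{\cdot k}(u)}{S_k(u;\mu,H)},\qquad k=12,13,23.
\end{equation}
The denominator uses $H$ only at ages strictly before $u$. Thus (\ref{breslow}) is a finite recursion with exactly one solution. Gorfine et al.\ alternate this recursion with maximization of the likelihood over $\mu$ for fixed $H$. As in their proof, $\wh\mu$ is a root of the resulting equation
\begin{equation}\label{score}
U_n\{\mu,\wh H(\cdot,\mu)\}=0,\qquad U_n(\eta)=n^{-1}\sum_{i=1}^n\partial_\mu\ell_i(\eta),
\end{equation}
and $\wh H=\wh H(\cdot,\wh\mu)$. Let $D_n$ be the derivative of $\mu\mapsto U_n\{\mu,\wh H(\cdot,\mu)\}$ at $\mu^o$.

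\subsection{Assumptions and asymptotic properties}

\begin{description}
\item[A1.] The subjects are independent and identically distributed. The covariates are bounded and independent of $\omega$. Given $(Z,\omega)$, censoring is independent and carries no information on $\omega$ or $\eta$. Follow-up ends at $\tau<\infty$ with $y_k(\tau)>0$, each $h_k^o$ is bounded, and $\mu^o$ is interior to the parameter set.
\item[A2.] The functions $\phi$, $\phi^{(1)}$ and $\phi^{(2)}$ are twice continuously differentiable in $(\theta,s)$, for $\theta$ near $\theta^o$ and $s\ge0$.
\item[A3.] $D_n$ is invertible with probability tending to one, and $D_n^{-1}=O_p(1)$.
\end{description}

A1 is contained in Assumptions 1--6 of Gorfine et al. A2 and A3 say more than the wording of their Assumptions 7 and 9, and spell out the regularity on which their proof relies. That proof needs a continuous derivative of the score, and its source, Zucker et al.\ (2008), assumes four frailty moments when there are two events per cluster. Its last step inverts the score derivative, which requires the inverse to stay bounded. The gamma, inverse Gaussian and log-normal families satisfy A2.

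One condition has no counterpart in the original paper. With $1/0=\infty$, it is
\begin{equation}\label{R}
\int_0^\tau\frac{dH_{23}^o(t)}{y_{23}(t)}<\infty. \tag{R}
\end{equation}

\begin{theorem}\label{main}
Assume A1--A3 and (\ref{R}). There is a neighborhood of $\mu^o$ in which, almost surely for all large $n$, equation (\ref{score}) has exactly one root $\wh\mu$. Moreover:
\begin{itemize}
\item[(i)] $\wh\mu\to\mu^o$ and $\sup_{t\le\tau}|\wh H(t)-H^o(t)|\to0$ almost surely;
\item[(ii)] $\sup_{t\le\tau}|\wh H_k(t)-H_k^o(t)|=O_p(n^{-1/2})$ for $k=12,13,23$;
\item[(iii)] $\sqrt n(\wh\mu-\mu^o,\wh H-H^o)$ converges weakly, in the uniform norm on $[0,\tau]$, to a mean-zero Gaussian limit with continuous paths.
\end{itemize}
\end{theorem}

Condition (\ref{R}) excludes no case in which these conclusions are true, and it does not follow from the other assumptions.

\begin{proposition}\label{sharp}
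(a) Under A1 and A2, if (\ref{R}) fails, then no sequence of roots satisfies both $\wh\mu-\mu^o=O_p(n^{-1/2})$ and (ii).
(b) There is a gamma-frailty model with constant baseline hazards that satisfies A1--A3 and all nine assumptions of Gorfine et al.\ (2019), but not (\ref{R}).
\end{proposition}

\subsection{Computational aspects}

In their Section S4, Gorfine et al.\ evaluate $A_1$ and $A_2$ by quadrature instead of by (\ref{A}). Let $\bar H_k$ be the linear interpolant of the step function $H_k$, with knots at zero and at the observed type-$k$ event times, held constant after the last knot. They use
\begin{equation}\label{quad}
A_1(t)\approx\sum_{k=12,13}\int_0^t\alpha_k^*\,d\bar H_k,\qquad
A_2(t)\approx\int_0^t\alpha_{23}^*\,d\bar H_{23},
\end{equation}
with $\alpha_k^*$ evaluated at $H$. This choice does not affect the limit.

\begin{corollary}\label{cor}
Under the conditions of Theorem~\ref{main}, let (\ref{quad}) be used in (\ref{lik}) and (\ref{r}). Almost surely for all large $n$, equations (\ref{breslow}) and (\ref{score}) have a solution in a fixed neighborhood of $\eta^o$. Any such solutions satisfy (i)--(iii), with the same limit.
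\end{corollary}

\section{Discussion}

The proof uses two properties of the model. Each subject's contribution is a smooth function of a few values of $H$, and the intensity at a given age involves only earlier values. The first gives smoothness bounds that are free of $n$ and of the size of the risk set. The second makes the linearized recursion invertible however large its norm is.

Condition (\ref{R}) holds in the simulation design of Gorfine et al., where $h_{23}^o$ vanishes on an initial interval. It fails whenever $h_{23}^o$ is bounded away from zero near age zero, because A1 implies $y_{23}(t)=O(t)$.

As with the original proof, consistency here concerns the root of (\ref{score}) near $\mu^o$, and nothing is claimed about distant roots. Frailties without four moments, such as the positive stable, are outside both proofs. Delayed entry and the bootstrap are not part of the original theorem and are not treated.

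\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Bagdonavi\v{c}ius, V. and Nikulin, M. (1999). Generalized proportional hazards model based on modified partial likelihood. \emph{Lifetime Data Anal.} 5, 329--350.

Dabrowska, D.~M. (2006). Estimation in a class of semiparametric transformation models. \emph{IMS Lecture Notes Monogr. Ser.} 49, 131--169.

Foutz, R.~V. (1977). On the unique consistent solution to the likelihood equations. \emph{J. Amer. Statist. Assoc.} 72, 147--148.

Gill, R.~D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.

Gorfine, M., Keret, N., Ben Arie, A., Zucker, D. and Hsu, L. (2019). Marginalized frailty-based illness-death model: application to the UK-Biobank survival data. arXiv:1906.03187. Journal version: \emph{J. Amer. Statist. Assoc.} 116 (2021), 1155--1167.

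Gorfine, M., Zucker, D.~M. and Hsu, L. (2006). Prospective survival analysis with a general semiparametric shared frailty model: a pseudo full likelihood approach. \emph{Biometrika} 93, 735--741.

Hirose, Y. (2016). On differentiability of implicitly defined function in semi-parametric profile likelihood estimation. arXiv:1601.01434.

Keiding, N. and Gill, R.~D. (1990). Random truncation models and Markov processes. \emph{Ann. Statist.} 18, 582--602.

Keller, H.~B. (1975). Approximation methods for nonlinear problems with application to two-point boundary value problems. \emph{Math. Comp.} 29, 464--474.

Kuchibhotla, A.~K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

Protter, P.~E. (2005). \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer.

van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

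Woodroofe, M. (1985). Estimating a distribution function with truncated data. \emph{Ann. Statist.} 13, 163--177.

Yuan, K.-H. and Jennrich, R.~I. (1998). Asymptotics of estimating equations under natural conditions. \emph{J. Multivariate Anal.} 65, 245--260.

Zucker, D.~M., Gorfine, M. and Hsu, L. (2008). Pseudo-full likelihood estimation for prospective survival analysis with a general semiparametric shared frailty model: asymptotic theory. \emph{J. Statist. Plann. Inference} 138, 1998--2016. arXiv:math/0602253.

\endgroup

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\LARGE\bf Supplementary Material}\end{center}

\section{A short comparison with Zucker et al.\ (2008)}

\begin{itemize}
\item Zucker et al.\ first bound $\wh H(\cdot,\mu)$ and solve a limiting nonlinear equation for each $\mu$. They then prove equicontinuity of an interpolated estimator and a uniform law of large numbers at a random function, and finally apply Foutz's theorem. Lemmas \ref{volterra} and \ref{contract} replace these steps. Their conditions on the frailty density near zero and on the jumps of the censoring distribution are not needed.
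\item They obtain normality from a three-term expansion and a martingale representation of the recursive estimator. Here the inequality that gives consistency is evaluated at a second point, and martingales appear only in explicit statistics computed at $\eta^o$.
\item The general Z-estimator theorem (van der Vaart and Wellner, 1996, Theorem 3.3.1) is another possible route. It takes consistency and stochastic equicontinuity as hypotheses, and both would have to be established with denominators that are not bounded away from zero.
\end{itemize}

\section{Details of the likelihood and the estimating equations}

We work in the Banach space $\mathbb X$ of pairs $x=(\nu,g)$, where $\nu\in\mathbb R^p$ and $g:[0,\tau]\to\mathbb R^3$ is right-continuous with left limits. The norm is $\|x\|=\max\{|\nu|,\sup_t|g(t)|\}$. Weak convergence is in the sense of van der Vaart and Wellner (1996); for limits with continuous paths it follows from Skorokhod convergence. A prime on a function of $\eta$ denotes its Fr\'echet derivative. The letter $C$ denotes constants free of $n$ and of the data, and ``eventually'' means almost surely for all large $n$.

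\paragraph{Smoothness.}
Functions close to $H^o$ may be negative or non-monotone. To allow for them, extend $\phi$ to $s<0$ by the classical reflection $\sum_{j=1}^5c_j\phi(-js)$, where $\sum_jc_j(-j)^q=1$ for $q=0,\dots,4$. This preserves A2 and does not change the estimators, which use only nonnegative arguments. The inequalities $\phi>0$, $\phi^{(1)}<0$ and $\phi^{(2)}>0$ persist slightly to the left of zero. By the implicit function theorem, $a$ and $b$ extend there and are twice continuously differentiable in $(\theta,x)$. So are $a'=-e^{-x}/\phi^{(1)}(a)$ and $b'=e^{-x}/\phi^{(2)}(b)$.

Call a family of maps \emph{uniformly smooth} if the maps and their derivatives are bounded by a constant $C$, and the derivatives share a nonrandom modulus of continuity. Given the event indicators, $\partial_\mu\ell$ and, when $Y_k(t)=1$, $\log r_k(t;\cdot)$ are fixed functions of $Z$, $\mu$, $H(V)$, $H(W)$ and $H(t-)$. At $\eta^o$ these arguments lie in a fixed compact set, near which the functions are continuously differentiable. Hence there is a closed ball $\mathcal N$ about $\eta^o$ such that
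\begin{equation}\label{smooth}
\partial_\mu\ell_i\ \text{ and }\ \log r_{ik}(t;\cdot),\ \text{ for all $i,k,t$ with $Y_{ik}(t)=1$, are uniformly smooth on }\mathcal N.
\end{equation}

\paragraph{The score.}
For absolutely continuous cumulative hazards $H$,
\begin{equation}\label{jacod}
\ell(\eta)=\sum_k\Bigl\{\int_0^\tau\log r_k\,dN_k-\int_0^\tau Y_kr_k\,dH_k\Bigr\}.
\end{equation}
To see this, note that the terms $k=12,13$ add up to $\delta_1\gamma_{12}^TZ+\delta_2\gamma_{13}^TZ-\mathcal H_1(V)$. Since $e^{-x}=\phi(a)=a'|\phi^{(1)}(a)|$, this equals
\[
\delta_1\log\alpha_{12}^*(V)+\delta_2\log\alpha_{13}^*(V)+\log|\phi^{(\delta_1+\delta_2)}\{A_1(V)\}|.
\]
If $\delta_1=1$, then $r_{23}\,dH_{23}=-d\log|\phi^{(1)}\{s(t)\}|$ on $(V,W]$, and the term $k=23$ is
\[
\delta_3\log r_{23}(W)+\log|\phi^{(1)}\{s(W)\}|-\log|\phi^{(1)}\{A_1(V)\}|.
\]
The sum is (\ref{lik}).

From now on $r_{ik}$ and $S_k$ are evaluated at $\eta^o$ unless an argument is shown. The processes $M_{ik}=N_{ik}-\int_0^\cdot Y_{ik}r_{ik}\,dH_k^o$ are orthogonal martingales. With $v_{ik}=\partial_\mu\log r_{ik}$, which is bounded on the risk set, (\ref{jacod}) gives
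\begin{equation}\label{Umart}
U_n(\eta^o)=n^{-1}\sum_{i,k}\int_0^\tau v_{ik}\,dM_{ik}.
\end{equation}

\paragraph{The joint equation.}
Let $R_k=\sum_iY_{ik}$, let $\Lambda_{nk}=\int_0^\cdot dN_{\cdot k}/R_k$ be the Nelson--Aalen estimator, and let $\bar r_k(t;\eta)=S_k(t;\eta)/R_k(t)$ be the average of the $r_{ik}(t;\eta)$ over the risk set. The right side of (\ref{breslow}) is
\[
T_n(\eta)_k(t)=\int_0^t\frac{d\Lambda_{nk}(u)}{\bar r_k(u;\eta)};
\]
compare the population equation (2.2) of Dabrowska (2006). The estimators are the zeros of
\[
\Psi_n(\eta)=\bigl(U_n(\eta),\ H-T_n(\eta)\bigr).
\]
We put $\wt H=T_n(\eta^o)$ and $\zeta_n=\sqrt n\,\Psi_n(\eta^o)$.

\section{Proof of Theorem 1}

We use two standard results on martingales that start at zero. The Burkholder--Davis--Gundy inequality states that $E\sup_{t\le\tau}|X(t)|^4\le C\,E([X]_\tau^2)$, where $[X]$ is the optional variation (Protter, 2005, Theorem IV.48). Rebolledo's theorem (Andersen et al., 1993, Theorem II.5.1) concerns a sequence of square-integrable vector martingales. Suppose that at each $t$ their predictable covariations converge in probability to a continuous nonrandom function, and that for each $\epsilon>0$ the predictable variation due to jumps larger than $\epsilon$ tends to zero in probability. Then they converge weakly to a continuous mean-zero Gaussian martingale.

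\begin{lemma}\label{truth}
Assume A1, A2 and (\ref{R}).
\begin{itemize}
\item[(a)] Let $\beta_n$ be predictable with $|\beta_n|\le C$. If $\beta_n(t)\to\beta(t)$ almost surely for each $t$ with $y_k(t)>0$, then $\int_0^\cdot\beta_n\,d\wt H_k\to\int_0^\cdot\beta\,dH_k^o$ uniformly, almost surely. In particular, $\|\wt H-H^o\|\to0$ almost surely.
\item[(b)] $\zeta_n$ converges weakly to a mean-zero Gaussian element $\zeta$ with continuous paths.
\end{itemize}
\end{lemma}

\begin{proof}
We drop $k$ where possible. We have $\int dH^o/y<\infty$, by (\ref{R}) for $k=23$ and because $y\ge y(\tau)>0$ otherwise. Let $J=I(R>0)$ and $M_\cdot=\sum_iM_i$, and read $0/0$ as $0$. Then
\begin{equation}\label{dec}
d\wt H=J\,dH^o+(J/S)\,dM_\cdot,\qquad R/C\le S\le CR.
\end{equation}
At an age with $y>0$, $R$ is binomial$(n,y)$, and
\begin{equation}\label{binom}
E(1-J)\le\frac1{ny},\qquad E\Bigl(\frac J{R^2}\Bigr)\le\frac6{(ny)^2},\qquad
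\sum_{n\ge1}E\Bigl(\frac J{R^3}\Bigr)\le\frac2y.
\end{equation}
The first bound follows from $(1-y)^n\le e^{-ny}$. The second follows from $J/R^2\le6/\{(R+1)(R+2)\}$ and the binomial theorem. The third holds because, as $n$ grows, $R$ stays at each positive integer for $1/y$ steps on average.

(a) Let $X_n=\int_0^\cdot\beta_n(J/S)\,dM_\cdot$. Its optional variation is at most a constant times
\[
\int(J/S^2)\,dN_\cdot=\int(J/S)\,dH^o+\int(J/S^2)\,dM_\cdot .
\]
Therefore
\[
E\|X_n\|^4\le C\,E\Bigl(\int\frac JR\,dH^o\Bigr)^2+C\int E\Bigl(\frac J{R^3}\Bigr)dH^o .
\]
By Minkowski's inequality and (\ref{binom}), the first term is at most $Cn^{-2}$ and the second is summable in $n$. So $\|X_n\|\to0$ almost surely. By (\ref{dec}), the remaining error is at most $\int|J\beta_n-\beta|\,dH^o$. This tends to zero almost surely, by Fubini's theorem and bounded convergence.

(b) By (\ref{binom}), $\sqrt n\int(1-J)\,dH^o$ has mean at most $Cn^{-1/2}$. In view of (\ref{Umart}) and (\ref{dec}), it is enough to treat the martingale
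\[
n^{-1/2}\sum_{i,k}\int_0^\cdot f_{ik}\,dM_{ik},\qquad f_{ik}=(v_{ik},\,-Q_k\iota_k),\qquad Q_k=nJ_k/S_k,
\]
where $\iota_k\in\mathbb R^3$ is the unit vector of transition $k$. Rebolledo's conditions concern the $dH_k^o$-integrals of
\[
n^{-1}\sum_iY_{ik}r_{ik}f_{ik}f_{ik}^T
\qquad\text{and}\qquad
n^{-1}\sum_iY_{ik}r_{ik}|f_{ik}|^2I(|f_{ik}|>\epsilon\sqrt n).
\]
Fix $t$ with $y_k(t)>0$. By the strong law, $Q_k\to1/E(Y_kr_k)$, the first expression has a nonrandom limit, and the second is eventually zero. Both are bounded by $C(1+Q_k)$, whose $L^2$ norm is at most $C/y_k(t)$ by (\ref{binom}). Thus both converge in $L^1$ at each such $t$. Since $1/y_k$ is $dH_k^o$-integrable, their integrals converge in $L^1$ by dominated convergence.
\end{proof}

\begin{lemma}\label{volterra}
Assume A1, A2 and (\ref{R}). Eventually the maps $\Psi_n$ are uniformly smooth on $\mathcal N$, and $\|\{I-\partial_HT_n(\eta)\}^{-1}\|\le C$ for all $\eta\in\mathcal N$.
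\end{lemma}

\begin{proof}
Let $\Lambda_n=\sum_k\Lambda_{nk}$. By Lemma~\ref{truth}(a), eventually $\Lambda_n(\tau)\le C\sum_k\wt H_k(\tau)\le C$. Uniform smoothness is preserved by exponentials, averages, reciprocals of functions bounded away from zero, and integrals against measures of bounded mass. So the first claim follows from (\ref{smooth}).

Since $\bar r_k(u;\eta)$ uses $H$ only before $u$, the operator $K=\partial_HT_n(\eta)$ satisfies
\begin{equation}\label{vol}
|Kg(t)|\le C\int_0^t\sup_{u'<u}|g(u')|\,d\Lambda_n(u).
\end{equation}
Iterating $j$ times gives an integral over $u_1<\dots<u_j\le t$. By symmetry this region has mass at most $\Lambda_n(\tau)^j/j!$. Hence $\sum_{j\ge0}K^j$ converges, inverts $I-K$, and has norm at most $e^{C\Lambda_n(\tau)}$.
\end{proof}

The last lemma is the usual quantitative form of the inverse function theorem.

\begin{lemma}\label{contract}
Let $F$ be a differentiable map from the ball $\|x-x^o\|\le\epsilon$ of a Banach space into that space. Let $L$ be an invertible operator with $\|L^{-1}\|\le c$ and $\|F'-L\|\le1/(2c)$ on the ball. Then $\|x-\bar x\|\le2c\|F(x)-F(\bar x)\|$ on the ball, and $F$ attains there every $z$ with $\|z-F(x^o)\|\le\epsilon/(2c)$.
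\end{lemma}

\begin{proof}
The map $x\mapsto x-L^{-1}\{F(x)-z\}$ has Lipschitz constant at most $1/2$, which gives the inequality. It moves $x^o$ by at most $\epsilon/2$, so it maps the ball into itself and has a fixed point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\textbf{Step 1: the recursion stays near $H^o$.}
By Lemma~\ref{volterra}, on a small fixed ball Lemma~\ref{contract} eventually applies to $H\mapsto H-T_n(\mu,H)$, with the operator $I-\partial_HT_n(\eta^o)$, for all $\mu$ near $\mu^o$. The value of this map at $H^o$ has norm at most $\|\wt H-H^o\|+C|\mu-\mu^o|$, and its only possible zero is $\wh H(\cdot,\mu)$. So eventually, for all $\mu$ in a fixed neighborhood of $\mu^o$,
\begin{equation}\label{near}
\|\wh H(\cdot,\mu)-H^o\|\le C\bigl(\|\wt H-H^o\|+|\mu-\mu^o|\bigr).
\end{equation}

\textbf{Step 2: the derivative has a bounded inverse.}
Write
\[
L_n=\Psi_n'\{\mu^o,\wh H(\cdot,\mu^o)\}=\begin{pmatrix}P_n&B_n\\-G_n&I-K_n\end{pmatrix}.
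\]
By (\ref{near}) and uniform smoothness, $\|L_n-\Psi_n'(\eta^o)\|\to0$ almost surely. Fix $x\in\mathbb X$. Then $U_n'(\eta^o)x$ is an average of bounded independent and identically distributed terms. By the strong law and Lemma~\ref{truth}(a),
\begin{equation}\label{Tlim}
\{T_n'(\eta^o)x\}_k=-\int_0^\cdot\frac{\sum_iY_{ik}\,r_{ik}'x}{S_k}\,d\wt H_k
\ \longrightarrow\ -\int_0^\cdot\frac{E(Y_k\,r_k'x)}{E(Y_kr_k)}\,dH_k^o .
\end{equation}
Thus there is a bounded nonrandom operator $L$, with corresponding blocks $P,B,G,K$, such that
\begin{equation}\label{strong}
L_nx\to Lx\quad\text{almost surely, for each fixed }x\in\mathbb X.
\end{equation}
The operator $K$ obeys (\ref{vol}) with $\sum_kH_k^o$ in place of $\Lambda_n$, so $I-K$ is invertible.

Differentiating the finite recursion (\ref{breslow}) shows that $\partial_\mu\wh H(\cdot,\mu^o)$ equals $\Gamma_n=(I-K_n)^{-1}G_n$. Hence $D_n=P_n+B_n\Gamma_n$. Put $\Gamma=(I-K)^{-1}G$. By Lemma~\ref{volterra} and (\ref{strong}), applied to each of the $p$ columns,
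\[
\Gamma_n-\Gamma=(I-K_n)^{-1}\{G_n-(I-K_n)\Gamma\}\to0 .
\]
So $D_n\to D=P+B\Gamma$ almost surely, and $D$ is nonsingular by A3. The equation $L_n(\nu,g)=(\nu_0,g_0)$ is equivalent to
\[
D_n\nu=\nu_0-B_n(I-K_n)^{-1}g_0,\qquad g=\Gamma_n\nu+(I-K_n)^{-1}g_0,
\]
and likewise for $L$. Therefore $L$ has a bounded inverse, and eventually $\|L_n^{-1}\|\le C$.

\textbf{Step 3: existence, consistency and rate.}
Lemma~\ref{contract} now applies to $\Psi_n$ and $L_n$, eventually, on a small fixed ball $\mathcal N_0$ about $\eta^o$. Also $\Psi_n(\eta^o)\to0$ almost surely, by (\ref{Umart}), the strong law and Lemma~\ref{truth}(a). So eventually $\Psi_n$ has exactly one zero $\wh\eta=(\wh\mu,\wh H)$ in $\mathcal N_0$, and
\begin{equation}\label{key}
\|\wh\eta-\eta\|\le C\,\|\Psi_n(\eta)\|\qquad\text{for every }\eta\in\mathcal N_0 .
\end{equation}
Taking $\eta=\eta^o$ proves (i) and, by Lemma~\ref{truth}(b), also (ii). By (\ref{near}), every root of (\ref{score}) in a small fixed neighborhood of $\mu^o$ yields a zero in $\mathcal N_0$, and hence equals $\wh\mu$.

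\textbf{Step 4: the limit law.}
Let $x_n=-L^{-1}\zeta_n$. It converges weakly to $-L^{-1}\zeta$, which is tight, Gaussian and of mean zero. This limit has continuous paths, because $\zeta$ and the right side of (\ref{Tlim}) do.

Given $\epsilon>0$, choose finitely many open $\epsilon$-balls, with centers $x^1,\dots,x^m$, whose union contains $-L^{-1}\zeta$ with probability above $1-\epsilon$. By the portmanteau theorem, the same is true of $x_n$ for large $n$. When $x_n$ is in the union and $\|L_n\|\le C$,
\[
\|(L_n-L)x_n\|\le C\epsilon+\max_j\|(L_n-L)x^j\|.
\]
So (\ref{strong}) gives $(L_n-L)x_n=o_p(1)$. By uniform smoothness,
\[
\sqrt n\,\Psi_n(\eta^o+n^{-1/2}x_n)=\zeta_n+L_nx_n+o_p(1)=(L_n-L)x_n+o_p(1)=o_p(1).
\]
Taking $\eta=\eta^o+n^{-1/2}x_n$ in (\ref{key}) yields $\sqrt n(\wh\eta-\eta^o)=x_n+o_p(1)$, which proves (iii).
\end{proof}

\section{Details of the quadrature: proof of Corollary 1}

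Let $\Psi_n^q$ be $\Psi_n$ computed with (\ref{quad}). It is defined for those $\eta\in\mathcal N_0$ in which each $H_k$ is a nondecreasing step function that starts at zero and jumps only at type-$k$ event times. Let $\Delta(H)$ be the largest jump of $H$, so that $\|\bar H-H\|\le C\Delta(H)$.

If $\alpha_k^*$ in (\ref{quad}) were evaluated at $\bar H$, the chain rule would give exactly (\ref{A}) at $\bar H$, for every $\mu$. The functions $\alpha_k^*$, $A_1$, $A_2$ and their $\mu$-derivatives are Lipschitz in $H$ on bounded sets of nonnegative functions. Hence the quadrature changes $A_1$, $A_2$ and their $\mu$-derivatives by at most $C\Delta(H)$. It leaves $A_1$ and $A_2$ bounded, nonnegative and nondecreasing. So $\bar r_k$ stays bounded away from zero, and $\partial_\mu\ell_i$ and $1/\bar r_k$ change by at most $C\Delta(H)$. In other words,
\begin{equation}\label{qerr}
\Psi_n(\eta)-\Psi_n^q(\eta)\in\mathcal Z\{C\Delta(H)\},
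\end{equation}
where $\mathcal Z(\rho)$ is the set of $(\nu,g)$ with $|\nu|\le\rho$, $g_k=\int_0^\cdot\beta_k\,d\Lambda_{nk}$ and $|\beta_k|\le\rho$. This set is finite-dimensional, compact and convex.

Let $d_n$ be the largest jump of $\Lambda_n$, so that $d_n\le C\Delta(\wt H)$. Since $H^o$ and $\zeta$ are continuous, Lemma~\ref{truth} gives $d_n\to0$ almost surely and $d_n=o_p(n^{-1/2})$.

Fix a small $\rho>0$. By Lemma~\ref{contract}, eventually $\Psi_n^{-1}$ is defined and continuous on $\mathcal Z(\rho)$. For $z\in\mathcal Z(\rho)$, the point $\eta=\Psi_n^{-1}(z)$ has $dH_k=\{1/\bar r_k(\cdot;\eta)+\beta_k\}\,d\Lambda_{nk}$. It therefore lies in the domain of $\Psi_n^q$ and has $\Delta(H)\le Cd_n$. By (\ref{qerr}), the continuous map $z\mapsto z-\Psi_n^q\{\Psi_n^{-1}(z)\}$ eventually sends $\mathcal Z(\rho)$ into itself. Brouwer's theorem gives a fixed point, and hence a zero of $\Psi_n^q$.

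Every zero $\eta$ of $\Psi_n^q$ in $\mathcal N_0$ has $\Delta(H)\le Cd_n$, because the averages in its denominators are bounded below. By (\ref{qerr}) and (\ref{key}), it lies within $Cd_n$ of $\wh\eta$. \qed

\section{The risk-set condition: proof of Proposition 1}

Throughout this section $k=23$, and we omit it.

\paragraph{(a) Necessity.}
Suppose that $\|\wh\eta-\eta^o\|=O_p(n^{-1/2})$. We have $d\wt H=\{S(\cdot;\wh\eta)/S\}\,d\wh H$, and by (\ref{smooth}) the ratio is $1+O_p(n^{-1/2})$ uniformly over the event times. So $X_n=\sqrt n(\wt H-H^o)$ satisfies $\|X_n\|=O_p(1)$.

The process $X_n$ decreases continuously by $\sqrt n\,dH^o$ and jumps upward by $\sqrt n/S$ at rate $S\,dH^o$. Therefore $e^{-X_n}-\int_0^\cdot e^{-X_n}q_n\,dH^o$ is a martingale, where
\[
q_n=\sqrt n-S\bigl(1-e^{-\sqrt n/S}\bigr)\ge0,
\]
and $q_n=\sqrt n$ when $S=0$. Fix $c>0$ and stop when $X_n$ first reaches $-c$, or at $\tau$. There are no downward jumps, so the stopped value of $e^{-X_n}$ is at most $e^c$. Optional stopping gives
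\[
E\Bigl\{I(\|X_n\|<c)\int_0^\tau q_n\,dH^o\Bigr\}\le e^{2c}.
\]
For each $t$, the strong law gives $q_n(t)\to1/[2E\{Y(t)r(t)\}]\ge1/\{Cy(t)\}$ almost surely, with an infinite limit when $y(t)=0$. If (\ref{R}) fails, Fubini's theorem and Fatou's lemma show that $\int q_n\,dH^o\to\infty$ almost surely. Then $\Pr(\|X_n\|<c)\to0$ for every $c$, a contradiction.

\paragraph{(b) A counterexample.}
Take no covariates, a gamma frailty with mean one and variance $\theta^o=1$, hazards $h_{12}^o=h_{13}^o=1/2$ and $h_{23}^o=2$, and censoring only at $\tau=1/3$. Then $0<y(t)\le t/2$ on $(0,\tau]$, so (\ref{R}) fails. A1, A2 and Assumptions 1--8 of Gorfine et al.\ hold. It remains to check A3, which implies their Assumption~9.

Lemma~\ref{truth}(a) still holds in probability here. Indeed, by Doob's inequality, the squared supremum of the martingale in its proof has mean at most $C\int E(J/R)\,dH^o$, which tends to zero by bounded convergence. Lemma~\ref{volterra} and Steps 1 and 2 then give $D_n\to D$ in probability. We show that $D<0$.

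Since $r_{12}=r_{13}=1$, only the 23-component of $\Gamma$ is nonzero, and we denote it by $\Gamma$ too. With $\kappa=\theta/(1+\theta)$, formula (\ref{r}) reads
\[
1/r(t;\eta)=1+e^{-\kappa H_{23}(t-)}\bigl\{e^{\theta(H_{12}+H_{13})(V)}-e^{\kappa H_{23}(V)}\bigr\}.
\]
At $\eta^o$ we have $r=1$. The derivatives of $r$ in $\theta$ and in the direction $(1,\Gamma)$ are, respectively,
\[
v=-\tfrac12Ve^{V-t},\qquad v^*=-\tfrac12\{V-\Gamma(V)\}e^{V-t}.
\]
Let $E_t$ and $\mathrm{cov}_t$ be conditional on $Y(t)=1$. By (\ref{Tlim}), $\Gamma(0)=0$ and $\Gamma$ has the bounded density $\dot\Gamma(t)=-2E_t(v^*)$. Thus $\|\dot\Gamma\|\le\tau(1+\|\dot\Gamma\|)$, which gives $\|\dot\Gamma\|\le1/2$. It follows that $v$ and $v^*$ are both strictly decreasing in $V$. Since $V$ is nondegenerate given $Y(t)=1$, we get $\mathrm{cov}_t(v,v^*)>0$.

Finally, differentiate (\ref{jacod}) in $\theta$ and then in the direction $(1,\Gamma)$, and take expectations. The integral with respect to the martingale has mean zero, which leaves
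\[
D=-E\int_0^\tau Yv\,(v^*\,dH^o+d\Gamma)=-2\int_0^\tau y(t)\,\mathrm{cov}_t(v,v^*)\,dt<0 .
\]
So A3 holds. \qed

\end{document}
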